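# Asymptotically Sharp Limits on a Time-Varying Parameter in Event-Triggered Control of a Reaction-Diffusion PDE-ODE Cascade

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how large an unknown time-varying parameter can be in event-triggered boundary control of a reaction-diffusion PDE-ODE cascade. The ODE is an integrator chain of any order, with a measurable parameter $|\theta(t)|\le\Delta$ in its first equation. As the minimal dwell time $\tau$ tends to zero, the critical amplitude is $(1+o(1))\kappa/(c_2\sqrt\tau)$, where $c_2\approx0.2717$ is explicit. Above it, no deterministic causal controller keeps all signals bounded. Below it, global exponential stability is achievable with noise-free full-state measurement and exact computation. For periodic updates, the same statements hold with $c_1\approx0.3294$. The constant $\kappa$ is the delay margin of a scalar ODE. It is not computed exactly, but it lies in $[\pi/2,\,2\ln(1+\sqrt2)]$ and cancels in the comparison: for large $\Delta$, event-triggering permits a dwell time about $1.47$ times the longest sampling period. The proof shows that a hold followed by diffusion acts as a dead time of order $\sqrt\tau$, which can be shortened by exponentially small shifts of the event times.

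## I. Introduction

### A. State of the art

**Event-Triggered and Adaptive Control of Parabolic PDE-ODE Cascades.** Backstepping compensates diffusive actuator dynamics [2]. Stabilizing feedback for parabolic PDEs remains effective under fast sampling [3] and under event-triggering [4]. For cascades with unknown constant coefficients, least-squares identifiers give exponential regulation [5], [6]. Yuan, Wang and Diagne [1] allow a high-order uncertain ODE and an unknown spatially varying reaction coefficient, and prove regulation under a trigger that enforces a dwell time. In [1], [5] and [6], the unknown parameters do not depend on time. The dwell times in [1] and [5] come from sufficient conditions for particular controllers.

**Limits of Sampled Feedback.** For a directly actuated scalar ODE with nonparametric uncertainty of size $L$, sampled stabilization is possible when $L\tau$ is small and impossible when it is large. This result of Xue and Guo, surveyed in [7], is the closest precedent for the question studied here. Ho [8] treats the exact minimax performance of scalar discrete-time adaptive control with a constant parameter. It is classical that sampling creates nonminimum-phase zeros [9], and that Poisson integrals constrain linear sampled-data loops [10]. These works do not cover diffusive actuators with freely chosen event times.

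**Event-Triggered Versus Periodic Control.** Event-triggering can outperform periodic sampling under random disturbances [11]. In a worst-case setting, Antunes and Hespanha [12] show that it cannot both improve the optimal $\ell_2$ gain of periodic control and transmit less often.

### B. Contributions

We ask how far the assumption of a constant ODE parameter in [1] can be relaxed. We answer this for the model simulated in [1] and its analogues of every order, as $\tau\to0$.

- **A limit for all controllers.** Above an amplitude asymptotic to $\kappa/(c_2\sqrt\tau)$, every deterministic controller with dwell time $\tau$ fails, even if it knows the PDE and the whole past of $\theta$ (Theorem 1). No improvement of the trigger, the update law or the neural operator can overcome this. For the directly actuated equation $\dot x=\theta x+U$, the corresponding scale is $1/\tau$.

- **A matching design.** Below that amplitude, a full-state controller achieves global exponential stability for arbitrarily fast variations of $\theta$ (Theorem 2). The design needs exact data and uses inputs that are exponentially large in $\tau^{-1/2}$. Its purpose is to show that the limit is sharp.

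- **The asymptotic value of event-triggering.** Both theorems also cover periodic updates, with a different constant. The ratio of the two longest admissible update intervals tends to $(c_1/c_2)^2\approx1.47$ as $\Delta\to\infty$ (Theorem 3).

The proofs use Ingham's inequality [13], Sarason's theorem [14], and the product rule for Borel transforms, for which [15] gives background. The basic input in Section V is a sampled version of the flatness-based input of [16].

Section II formulates the problem and Section III defines $\kappa$. Sections IV and V prove necessity and sufficiency. Section VI evaluates the constants, and Section VII concludes.

### C. Notation

1. $\|\cdot\|$ is the $L^2(0,1)$ norm, $u[t]=u(\cdot,t)$, and $\hat f$ is the Laplace transform of $f$.
2. We set $N=\tau^{-1/2}$ and $w(s)=\sqrt{|s|/2}$. Thus $w(\omega)=\operatorname{Re}\sqrt{i\omega}$ for real $\omega$.
3. Constants $C$ may change from line to line and do not depend on $N$. Constants $C_\tau$ may depend on $N$. The symbol $O(N^{-\infty})$ means $O(N^{-k})$ for every $k$.

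## II. Problem Formulation

The plant is
$$
\begin{aligned}
&\dot X=(A_0+\theta(t)e_1e_1^T)X+e_nu(0,t),\\
&u_t=u_{xx}+\lambda(x)u,\qquad u_x(0,t)=0,\qquad u_x(1,t)+qu(1,t)=U(t),
\end{aligned}\tag{1}
$$
where $X\in\mathbb R^n$ and $A_0$ is the upper shift matrix. For $n=2$ and constant $\theta$, this is the model in [1, Sec. VI].

**Assumption 1.** The order $n\ge1$, the number $q\in\mathbb R$ and the function $\lambda\in C([0,1];\mathbb R)$ are fixed. The parameter $\theta$ is measurable, with $|\theta(t)|\le\Delta$.

**Assumption 2.** For each initial state, a *controller* assigns to each $\theta$ a step function $U$ that vanishes for $t<0$. Its restriction to $[0,t)$ depends only on $\theta|_{[0,t]}$. The controller and its inputs are of *class 1* if all jumps lie in $\tau\mathbb N$. They are of *class 2* if the jumps are at least $\tau$ apart.

Class 2 contains every well-posed deterministic event-triggered feedback with dwell time $\tau$, including adaptive ones. For $m\in\{1,2\}$, define
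$$
W_m(\omega)=w\big(\min\{\operatorname{dist}(\omega,2\pi m\mathbb Z),\pi\}\big),\qquad
c_m=\frac2\pi\int_0^\infty\frac{w(\omega)-W_m(\omega)}{\omega^2}\,d\omega .\tag{2}
$$
Section VI shows that $0<c_2<c_1<1/2$.

From now on, $x(t)$ denotes $X_1(t)$. Then $\dot x=\theta x+v$, where $v=X_2$ if $n\ge2$ and $v=u(0,\cdot)$ if $n=1$. We call the subsystem $(u,X_2,\dots,X_n)$, with input $U$ and output $v$, the *actuator*. Its transfer function is $p/P(p)$, where
$$
P(p)=p^n\big(\psi'(1)+q\psi(1)\big),\qquad \psi''+\lambda\psi=p\psi,\quad\psi(0)=1,\quad\psi'(0)=0 .
$$
By Sturm–Liouville theory [17], $P$ is entire of order $1/2$. Its zeros $-\nu_1\ge-\nu_2\ge\cdots$, listed with multiplicity, are real, and $\nu_k=\pi^2k^2+O(k)$. Moreover,
$$
C^{-1}e^{\operatorname{Re}\sqrt p}\le|P(p)|\le C(1+|p|)^{n+1}e^{\operatorname{Re}\sqrt p}.\tag{3}
$$
The upper bound holds everywhere. The lower bound holds for large $|p|$ in any half-plane $\operatorname{Re}p\ge-C$.

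We often measure time in multiples of $\tau$, which we call *hold units*. Suppose that the actuator starts at rest and that $U$ has jumps $a_j$ at times $t_j$. After multiplying $U$ and $v$ by powers of $N$, we have in hold units
$$
\dot x=\tau\theta x+v,\qquad \hat v=\frac{F}{P_N},\qquad F(s)=\sum_ja_je^{-t_js},\qquad P_N(s)=P(N^2s).\tag{4}
$$

## III. Nominal Problem With Input Delay

The limiting problem is
$$
\dot\xi=\theta(t)\xi+g,\qquad\xi(0)=1,\qquad|\theta|\le1.\tag{5}
$$
A *strategy with delay $D$* assigns to each $\theta$ a measurable input $g[\theta]$ such that:

- $g[\theta]=0$ on $[0,D)$;
- its restriction to $[0,t+D)$ depends only on $\theta|_{[0,t]}$;
- it is bounded on bounded intervals, uniformly in $\theta$.

The delay $D$ is *tolerable* if some such strategy and some $T$ give $|\xi(T)|\le1/2$ for all $\theta$. Smaller delays are then tolerable too. Let $\kappa$ be the supremum of the tolerable delays.

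**Lemma 1.**

1) For all $D>\kappa$ and $S>0$, there is $T\ge1$ such that no strategy with delay $D$ achieves $\int_{T-1}^T|\xi|\le S$ for all $\theta$.
2) $\pi/2\le\kappa\le2\ln(1+\sqrt2)$.

*Proof.* 1) Choose $\eta>0$ with $(1-\eta)D>\kappa$, and $T\geq1$ with $Se^{1-\eta(T-1)}\le1/2$. Suppose that such a strategy exists. For $|\theta|\le1-\eta$, the input $e^{-\eta t}g[\theta+\eta]$ produces the solution $\tilde\xi=e^{-\eta t}\xi[\theta+\eta]$.

Multiply this input by $\min\{1,T-t\}$, which averages its truncations at the times in $[T-1,T]$. The terminal value becomes $\int_{T-1}^T\exp(\int_t^T\theta)\,\tilde\xi(t)\,dt$, of modulus at most $1/2$. Rescaling time shows that $(1-\eta)D$ is tolerable, a contradiction.

2) Let $D<\pi/2$ and $f(s)=(1-e^{-Ds})/s$. By Sarason's theorem [14], the distance from $f$ to $e^{-Ds}H^\infty$ equals the norm of the corresponding convolution operator on $L^2(0,D)$. This is the integration operator, whose norm is $2D/\pi$. Hence $\|f+e^{-Ds}Q\|_\infty<1$ for some $Q\in H^\infty$ that is real on the positive axis. Put
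$$
L=(1+\eta s)^{-3},\qquad\hat g_0=Le^{-Ds}(sQ-1),\qquad
\hat k=\frac{1+\hat g_0}s=L(f+e^{-Ds}Q)+\frac{1-L}s .
$$
Then $g_0$ is bounded and vanishes before $D$, and $k\in L^2$. Since $|(1-L)/s|\le3\eta$, we have $\|\hat k\|_\infty<1$ for small $\eta$. The strategy $g=g_0+g_0*(\theta\xi)$ gives $\xi=k+k*(\theta\xi)$, so $\xi$ is bounded in $L^2$ uniformly in $\theta$. Part 1 yields $D\le\kappa$.

For the upper bound, take a solution $\xi$ and a time $t_0$. Let $\xi_\pm$ solve $\dot\xi_\pm=\pm|\xi_\pm|+g$, with the same input and $\xi_\pm(t_0)=\xi(t_0)$. These correspond to admissible parameters, and $\xi_-\le\xi\le\xi_+$. The spread $y(t)=(\xi_+-\xi_-)(t_0+t)$ satisfies
$$
\dot y=|\xi_+|+|\xi_-|\ge\max\{y,\,2|\xi|-y\}.
$$
In particular, $y(t)\le e^{t-h}y(h)$ for $t\le h$. Therefore, for every $h>0$,
$$
2\int_{t_0}^{t_0+h}|\xi|\le(2-e^{-h})\,y(h).\tag{6}
$$

Take $e^{-h}=2-\sqrt2$, so that $2h<\pi/2$, and let $D\ge2h$ be tolerable. Repeating its strategy with period $T$, scaled by $\xi(kT)$, makes $S=\sup_{\theta,t}\int_t^{t+h}|\xi|$ finite and positive. The input on $[t_0,t_0+D)$ is fixed at $t_0$, so $\xi_\pm$ are closed-loop solutions there. Thus
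$$
2S\ge y(D)-y(D-h)\ge(e^h-1)e^{D-2h}y(h).
$$
Combining this with (6) and taking the supremum gives $1\ge(\sqrt2-1)^2e^D$. ∎

## IV. The Limit of Event-Triggered Control

### A. Dead Time of the Held Actuator

Let $H$ be a rational function that vanishes at infinity and has its poles in $[0,K]$, where $K\ge2$. Define
$$
\mathcal BH(s)=\frac1{2\pi i}\oint_\Gamma H(z)e^{-sz}\,dz,
$$
where $\Gamma$ is the curve at distance $1$ from $[0,K]$. For $H=\sum a_j/(z-t_j)$, this is the function $F$ in (4). Multiplying $H$ by a rational function therefore moves the jumps of the input. The next lemma controls the effect on $F$.

**Lemma 2.** Let $R$ be rational, with poles in $[0,K]$ and $R(\infty)=1$. Put $F=\mathcal BH$ and $\rho=\mathcal B(R-1)$. Then, integrating along the segment $[0,s]$,
$$
\mathcal B(RH)(s)=F(s)-\int_0^s\rho(s-s')F(s')\,ds',\tag{7}
$$
and
$$
|\rho(s)|\le CKe^{|s|+K\max\{0,-\operatorname{Re}s\}}\max_\Gamma|R-1|.
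$$

*Proof.* Expand at infinity, and use $\mathcal Bz^{-k-1}=(-s)^k/k!$ and the beta integral to obtain (7). The bound follows from the definition of $\mathcal B$. ∎

**Lemma 3.** Let $m\in\{1,2\}$ and $0<c<c_m$. There is $\delta>0$ such that the following holds for large $N$. Consider two solutions of (4) with bounded inputs $U,\tilde U$ of class $m$. Suppose that each satisfies
$$
|\tau\theta|\le1,\qquad|x(0)|\le1,\qquad\sup_{t\ge0}\int_t^{t+1}|x|\le1 .
$$
Then all jumps are at most $e^{2N}$ in modulus. If $U=\tilde U$ before time $t_*$, then $|v-\tilde v|\le e^{-\delta N}$ on $[0,t_*+cN]$.

*Proof.* *Step 1: choice of constants.* Fix $c'\in(c,c_m)$. The even function $\ell=w-W_m$ is nonnegative and vanishes on $[-\pi,\pi]$. For $|\omega|\le\pi$, convexity gives
$$
\frac1\pi\int_\pi^\infty\ell(y)\big[(y-\omega)^{-2}+(y+\omega)^{-2}\big]dy\ge c_m .
$$
Let $\mathcal P$ denote the Poisson integral in the right half-plane, so that $\mathcal Pw(s)=\operatorname{Re}\sqrt s$. By Fatou's lemma and compactness, there is $\sigma_0\in(0,1)$ such that
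$$
\mathcal PW_m(s)\le\operatorname{Re}\sqrt s-c'\operatorname{Re}s
\quad\text{for }0<\operatorname{Re}s\le\sigma_0,\ \ |\operatorname{Im}s|\le\pi+\sigma_0.\tag{8}
$$
Choose $\sigma\in(0,\sigma_0]$ with $c'\sigma\le w(\pi+\sigma_0)-w(\pi)$. Put $\eta=(c'-c)\sigma/2$.

*Step 2: size of the jumps.* Since $v=\dot x-\tau\theta x$ for $t>0$, the function $v$ defines a tempered distribution. For every real $t_0$,
$$
|\langle v,\varphi\rangle|\le C\sup_t\,(1+(t-t_0)^2)\big(|\varphi(t)|+|\varphi'(t)|\big).\tag{9}
$$
The input is bounded, so $F=P_N\hat v$ holds throughout $\operatorname{Re}s>0$ by analytic continuation.

Ingham's inequality [13] states that, for real $t_k$ with gaps at least $1$ and for $\Omega>\pi$,
$$
\sum_k|b_k|^2\le C_\Omega\int_{-\Omega}^\Omega\Big|\sum_kb_ke^{i\omega t_k}\Big|^2d\omega .
$$
Fix $j$ and take $\Omega=\pi+\eta/2$. By duality, there is a function of $L^2$ norm at most $C$, with spectrum in $[-\Omega,\Omega]$, that equals $1$ at $t_j$ and $0$ at the other jumps of $U$. Multiply it by $\varphi_0(t-t_j)$, where $\varphi_0(0)=1$ and $\varphi_0$ has a fixed smooth Fourier transform supported in $[-\eta/2,\eta/2]$. Call the product $\varphi$. The Fourier transform of $\varphi(t_j+\cdot)$ is supported in $[-\pi-\eta,\pi+\eta]$ and has $C^2$ norm at most $C$.

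Test $F=P_N\hat v$ against $\varphi$ on a vertical line, and let the line tend to the imaginary axis. This gives $a_j=\langle v,P_N(-\partial_t)\varphi\rangle$, where $P_N(-\partial_t)$ acts as a Fourier multiplier. By (3), (9) and Cauchy estimates on discs of radius $N^{-2}$,
$$
|a_j|\le N^Ce^{Nw(\pi+\eta)}\le e^{2N}.\tag{10}
$$
The same bound holds for $\tilde U$.

*Step 3: moving the jumps to a grid.* Take $\lfloor t_*\rfloor$ as the time origin. Let $f=v-\tilde v$, and let $F(s)=\sum b_je^{-s_js}$ now correspond to $U-\tilde U$. Then $s_j\ge0$, and each interval $[k,k+1)$ contains at most $m$ of the $s_j$.

Since $f=0$ for $t<0$, we may apply (9) to $e^{-st}$ with a smooth cutoff on $[-1,0]$. This gives $|\hat f(N^{-2}+i\omega)|\le N^C$ for $|\omega|\le2\pi$. Put $K=\lceil N^4\rceil$ and
$$
G(s)=\sum_{s_j<K}b_je^{-s_j(s+N^{-2})}=\mathcal BH(s).
$$
By (10), $|G(s)-F(s+N^{-2})|\le1$ for $\operatorname{Re}s\ge0$. Using (3) for $|\omega|\le\pi+\eta$ and (10) elsewhere, we obtain
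$$
|G(i\omega)|\le N^Ce^{Nw(\min\{|\omega|,\pi+\eta\})}.\tag{11}
$$

Assign to the $s_j$ in $[k,k+1)$ distinct points $s_j'\in[k,k+1)\cap m^{-1}\mathbb Z$. Let $R=\prod_{s_j<K}(z-s_j)/(z-s_j')$. On $\Gamma$ we have $|R|\le\exp\sum|z-s_j'|^{-1}\le K^C$, and likewise $|1/R|\le K^C$.

The function $\tilde G=\mathcal B(RH)$ is a polynomial in $e^{-s/m}$. The right side of (11) is nondecreasing in $|\omega|$, so by Lemma 2, $\tilde G$ also satisfies (11) for $|\omega|\le\pi m$. By periodicity, $|\tilde G(i\omega)|\le N^Ce^{N(W_m(\omega)+\eta)}$ for all $\omega$. Since $\tilde G$ is bounded and analytic in the right half-plane,
$$
|\tilde G(s)|\le N^Ce^{N(\mathcal PW_m(s)+\eta)}\qquad(\operatorname{Re}s>0).
$$

*Step 4: moving them back.* Let $s=\sigma+i\omega$ with $|\omega|\le\pi+\sigma_0$. Lemma 2, applied with $1/R$, and (8) give
$$
|G(s)|\le N^C\max_{0\le r\le1}\exp N\big(\sqrt r\operatorname{Re}\sqrt s-c'r\sigma+\eta\big).
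$$
The maximum is at $r=1$, because $\operatorname{Re}\sqrt s\ge\sqrt\sigma\ge2c'\sigma$. Dividing by $P_N$ and using (3) yields $|\hat f(s+N^{-2})|\le N^Ce^{N(\eta-c'\sigma)}$.

For $|\omega|>\pi+\sigma_0$, (3) and (10) give $|\hat f(s+N^{-2})|\le N^Ce^{N(\eta+w(\pi)-w(\omega))}$. By Laplace inversion and the choice of $\sigma$,
$$
|f(t)|\le N^Ce^{N(c\sigma+\eta-c'\sigma)}=N^Ce^{-\eta N}\qquad(t\le cN+1).
$$
The lemma follows with $\delta=\eta/2$. ∎

### B. Impossibility Result

**Theorem 1.** Under Assumptions 1 and 2, let $m\in\{1,2\}$ and $\varepsilon>0$. There is $\tau_0>0$ with the following property. If $\tau<\tau_0$ and
$$
\Delta\ge(1+\varepsilon)\frac{\kappa}{c_m\sqrt\tau},
$$
then for every controller of class $m$ there is an admissible $\theta$ such that the solution with $u[0]=0$, $X(0)=e_1$ satisfies $\sup_t(|X_1(t)|+|U(t)|)=\infty$.

*Proof.* We may assume that $\Delta\sqrt\tau=\mu:=(1+\varepsilon)\kappa/c_m$. Choose $c<c_m$ and $h\in(0,1)$ with $D:=\mu c-h>\kappa$. Measure time in units of $1/\Delta$ and rescale $v$, so that $\dot x=\theta x+v$ with $|\theta|\le1$. Write $I(\theta,t)=\int_t^{t+h}|x|$.

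Suppose that $x$ and $U$ are bounded for each $\theta$. The changes of units cost only powers of $N$, so Lemma 3 gives the following statement, where $o(1)\to0$ as $N\to\infty$ uniformly in all the data.

$(*)$ Let $S\ge h/2$. If two parameter signals agree on $[0,t]$ and both have $I\le5S$ at all times, then their outputs $v$ differ by $o(1)S$ on $[0,t+D+h]$.

*Step 1.* For $\theta=0$, some $t$ has $I(0,t)\ge h/2$. Otherwise, compare this solution with the solution $U=0$, $x=1$. Lemma 3 gives $v=o(1)$ on $[0,h]$, so $I(0,0)=h+o(1)$, a contradiction.

*Step 2.* A *history* is a parameter signal on an interval $[0,t_0]$. Let $S$ be the supremum of $I(\theta,t)$ over its continuations $\theta$ and over $t\ge t_0$. Suppose that $S\ge h/2$, and that $\int|x|\le4S$ over every subinterval of $[0,t_0]$ of length at most $h$. We claim that $S=\infty$ when $N$ exceeds a threshold independent of the controller and the history.

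Assume that $S<\infty$. Then $(*)$ applies to all continuations. Choose a continuation and a time $t_1\ge t_0$ with $I(\theta,t_1)\ge S/2$. By (6) and $(*)$, there are two choices of the parameter on $[t_1,t_1+h]$ whose closed-loop solutions $x_\pm$ differ by some $y\ge S/4$ at $t_2=t_1+h$.

Append the same arbitrary signal $\vartheta$ to both choices, and put
$$
\xi(t)=\frac{(x_+-x_-)(t_2+t)}y,\qquad f[\vartheta](t)=\frac{(v_+-v_-)(t_2+t)}y .
$$
Then $\dot\xi=\vartheta\xi+f[\vartheta]$, $\xi(0)=1$, and $\int_t^{t+1}|\xi|\le40\lceil1/h\rceil$ for all $t$. Define $g[\vartheta]=0$ on $[0,D)$, and
$$
g[\vartheta]=f[\vartheta\mathbf 1_{[0,kh]}]\quad\text{on }[D+kh,\,D+(k+1)h),\qquad k\ge0 .
$$
This is a strategy with delay $D$. Its uniform local boundedness follows from the bound on the jumps in Lemma 3. By $(*)$, $|g-f|=o(1)$ uniformly.

Take $T$ from Lemma 1 for the bound $40\lceil1/h\rceil+1$. This $T$ does not depend on $N$. For large $N$, the strategy $g$ meets that bound on $[T-1,T]$, contradicting Lemma 1. The claim follows.

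*Step 3.* We construct nested histories on $[0,t_k]$ and finite levels $S_k\geq h/2$ with two properties:

- $\int|x|\le4S_k$ over all subintervals of $[0,t_k]$ of length at most $h$;
- some continuation has $I\ge S_k$ at a time $t\geq t_k$.

Step 1 starts the construction with $t_0=0$ and $S_0=h/2$. Given the $k$th history, Step 2 provides a continuation $\theta$ and a first time $t'\ge t_k$ with $L:=I(\theta,t')\ge4S_k$. Extend the history along $\theta$ up to a time $t_{k+1}\in[t',t'+h]$ with $\int_{t'}^{t_{k+1}}|x|=L/2$, and put $S_{k+1}=L/2$.

Then $I(\theta,t_{k+1})\ge S_{k+1}$. The integrals over past intervals of length at most $h$ are at most $4S_k+L\le4S_{k+1}$. Both properties are therefore preserved.

Since $S_{k+1}\ge2S_k$, a signal that extends all these histories has an unbounded $x$. This is a contradiction. ∎

## V. Event-Triggered Control Design Attaining the Limit

### A. Control Design

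We work in hold units. Fix $\Lambda\in[2,3]$ with $P(-\Lambda)\ne0$, and let $-\nu_1,\dots,-\nu_d$ be the zeros of $P$ to the right of $-\Lambda$. Fix $\Lambda_1>2\max\{\Lambda,|\nu_1|\}$, and set
$$
\Sigma=\{|\operatorname{Re}s|\le\Lambda_1N^{-2}\},\qquad\mathcal L=\{\operatorname{Re}s=-\Lambda N^{-2}\}.
$$
By (3),
$$
|P_N(s)|\le N^C(1+|s|)^{n+1}e^{Nw(s)}\ \text{ on }\Sigma,\qquad|P_N(s)|\ge C^{-1}e^{Nw(s)}\ \text{ on }\mathcal L.\tag{12}
$$

A *burst* is a finite family of jumps whose transform $F$ vanishes at $-\nu_k/N^2$ for $k\le d$, with multiplicity. Since $F(0)=0$, the input returns to zero after a burst. The other conditions say that it leaves no excitation in the actuator modes to the right of $-\Lambda$. Its contribution to the actuator state therefore decays like $e^{-2t/N^2}$, and its output can be computed by Laplace inversion along $\mathcal L$.

The first lemma produces a prescribed pulse with nearly minimal dead time, using $m$ jumps per hold interval.

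**Lemma 4.** Let $m\in\{1,2\}$, $c>c_m$, and let $b\in C_c^\infty(0,\infty)$ be real. There are $\omega_0\in(0,\pi)$ and $c'\in[c_m,c)$ with the following property. For large $N$, there are $D_N=c'N+O(1)$ and a burst $F_0$ supported in $m^{-1}\mathbb N\cap[0,N^{5/4}]$ whose output satisfies
$$
v_0(t)=N^{-1}b\big((t-D_N)/N\big)+O\big(N^{-3}e^{-2t/N^2}\big).\tag{13}
$$
Moreover, for every $k$, and with $C$ independent of $k$,
$$
|F_0(s)|\le C_kN^C(1+N|s|)^{-k}e^{Nw(\min\{|s|,\omega_0\})}\qquad(s\in\Sigma,\ |\operatorname{Im}s|\le\pi m).\tag{14}
$$

*Proof.* See Appendix A. ∎

For $m=2$, this burst violates the dwell time. The next lemma obtains the same output with one jump per interval, by changing both the heights and the times of large jumps that are already scheduled. Write $E_N=e^{Nw(\omega_0)}$.

**Lemma 5.** In Lemma 4, let $m=2$. There is an integer $J$ such that the following holds for each $\delta>0$ and large $N$, with $K=\lceil N^{5/4}\rceil+J$. Suppose that jumps $a_0,\dots,a_K$ are scheduled at times $t_0,\dots,t_K$, where
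$$
|t_j-j|\le e^{-\delta N},\qquad|a_j|\ge e^{3\delta N}E_N .
$$
Then they can be replaced by jumps $a_j'$ at times $t_j'$, with
$$
|t_j'-t_j|\le e^{-2\delta N},\qquad|a_j'-a_j|\le N^CE_N,
$$
so that the change of input is a burst with output $v_0(t-J)+O(N^{-3}e^{-2t/N^2})$. The constants do not depend on the $a_j$ or the $t_j$.

*Proof.* See Appendix B. ∎

### B. Main Result

**Theorem 2.** Under Assumptions 1 and 2, let $m\in\{1,2\}$ and $\varepsilon\in(0,1)$. There is $\tau_0>0$ with the following property. If $\tau<\tau_0$ and
$$
\Delta\le(1-\varepsilon)\frac\kappa{c_m\sqrt\tau},
$$
then there are a controller of class $m$ and a constant $M$, depending on the plant and on $\tau$, such that
$$
\|u[t]\|+|X(t)|+|U(t)|\le Me^{-t}\big(\|u[0]\|+|X(0)|\big)\tag{15}
$$
for all $u[0]\in L^2(0,1)$, all $X(0)\in\mathbb R^n$ and all admissible $\theta$. Here $t$ is the original time of (1).

*Proof.* It suffices to treat $\Delta=\mu/\sqrt\tau$ for fixed $\mu\in(0,\kappa/c_m)$. For $m=2$, it also suffices to obtain gaps of at least $(1-o(1))\tau$, since the construction can then be run with $(1+\varepsilon)\tau$ in place of $\tau$. Let $z_0=\|u[0]\|+|X(0)|$, which we may assume is positive.

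*Step 1: a strategy made of pulses.* Choose $c>c_m$ and a tolerable $D>\mu c$, with strategy $g$ and horizon $T$. Divide $[0,T]$ into intervals of equal length $\eta<D-\mu c$, and put $\alpha_i=\int_{i\eta}^{(i+1)\eta}g$. The numbers $\alpha_i$ are uniformly bounded. If $(i+1)\eta\le D$, then $\alpha_i=0$. Otherwise $\alpha_i$ is known at time $(i+1)\eta-D$.

Replace $g$ on the $i$th interval by $\alpha_i$ times any probability density on that interval. By variation of constants, this changes $\xi(T)$ by $O(\eta)$. Fix $\eta$ so that $|\xi(T)|\le2/3$ after any such replacement.

One time unit of (5) corresponds to $N/\mu$ hold units. Apply Lemma 4 with $b\ge0$, $\int b=1$ and $\operatorname{supp}b\subset(0,\eta/\mu)$. Take $J$ from Lemma 5 if $m=2$, and put $J=0$ if $m=1$.

*Step 2: initialization.* The actuator modes to the right of $-\Lambda$ form a finite-dimensional system. It is controllable, because its eigenvalues appear as poles of $p/P(p)$ with full multiplicity. Its spectrum is real, so it stays controllable under a zero-order hold.

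Steer these modes to zero in finitely many hold intervals, apply $U=0$ for one more interval, and reset the clock. Now $|x(0)|\le C_\tau z_0$. The free actuator state and its output are bounded by $C_\tau z_0e^{-2t/N^2}$. Put
$$
r(t)=C_\tau'z_0e^{-t/N^2},
$$
with $C'_\tau$ so large that $|x(0)|\le r(0)/N$ and the free output is at most $N^{-2}r(t)$ in modulus.

*Step 3: a carrier, for $m=2$.* Choose $\omega_1\in(\omega_0,\pi)$ and put $\delta=(w(\omega_1)-w(\omega_0))/5$. Consider the burst
$$
F_c(s)=e^{4\delta N}E_N\Big(\frac{1-e^{-s}}2\Big)^{\lceil LN\rceil}\prod_{k\le d}\big(1-e^{-s-\nu_k/N^2}\big).
$$
The prefactor equals $e^{N(w(\omega_1)-\delta)}$, and the other factors are bounded on $\mathcal L$. If the constant $L$ is large, the power is at most $e^{-2N}$ in modulus on $\mathcal L\cap\{|s|\le\omega_1\}$. By (12), the output of this burst is $O(N^{-\infty})e^{-2t/N^2}$. Its jumps alternate in sign, and their moduli sum to $F_c(i\pi)$.

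Schedule a copy of $F_c$, multiplied by $(-1)^jr(j)$, at each integer $j\ge0$. The sum of the copies is the *carrier*. Its output is $O(N^{-\infty})r(t)$. Its jump at any integer $j\ge T_0:=\lceil LN\rceil+d$ has modulus between $e^{4\delta N}E_Nr(j)$ and $Ce^{4\delta N}E_Nr(j)$.

For $m=1$, use no carrier and put $T_0=0$. In both cases $T_0=O(N)$ and $|\tau\theta|\le\mu/N$. Hence $|x(T_0)|\le Cr(0)/N\le r(T_0)$.

*Step 4: feedback.* Let $T_k=T_0+kTN/\mu$. On $[T_k,T_{k+1}]$, compute the numbers $\alpha_i$ of Step 1 from the rescaled parameter signal. For each nonzero $\alpha=x(T_k)\alpha_i$, issue a *command* that starts at the integer nearest to
$$
T_k+i\eta N/\mu-D_N-J .
$$
For $m=1$, the command adds the burst $\alpha F_0$. For $m=2$, it applies Lemma 5 to the scheduled jumps divided by $\alpha$, and multiplies the result by $\alpha$.

Since $\eta<D-\mu c$, the number $\alpha$ is known a time of order $N$ before the command starts. The controller is therefore causal. Up to the error term, the output of the command is a pulse of mass $\alpha$ inside the $i$th subinterval of $[T_k,T_{k+1}]$.

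*Step 5: stability.* We prove by induction that $|x(T_k)|\le r(T_k)$. Assume this up to index $k$. Each command issued before $T_{k+1}$ then has $|\alpha|\le Cr(t')$, where $t'$ is its starting time.

For $m=2$, a scheduled jump is modified by at most $CK$ commands, and $r$ varies by a bounded factor over $K$ hold units. Each jump therefore stays within $CKe^{-2\delta N}\le e^{-\delta N}$ of its integer. Its height stays within a factor $2$ of the carrier's. Thus Lemma 5 applies to each command in turn, and the gaps are at least $1-2e^{-\delta N}$.

The starting times are at least $N/C$ apart. Up to time $T_{k+1}$, the output $v$ therefore differs from the sum of the ideal pulses by at most
$$
CN^{-2}r(t)+CN^{-3}\sum_{t'\le t+1}r(t')e^{-2(t-t')/N^2}\le CN^{-2}r(t).
$$
Since $T_{k+1}-T_k=O(N)$, Step 1 gives
$$
|x(T_{k+1})|\le\big(2/3+O(1/N)\big)r(T_k)\le r(T_{k+1}).
$$
This completes the induction. The same estimate shows that $|x(t)|\le Cr(t)$ for all $t$.

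After initialization, the input is a sum of bursts, boundedly many per hold interval. A burst starting at $t'$ has length at most $C_\tau$ and size at most $C_\tau r(t')$. It contributes at most $C_\tau r(t')e^{-2(t-t')/N^2}$ to the input and the actuator state. The sum of these contributions is at most $C_\tau r(t)$, which gives (15). ∎

**Remark 1.** The controller can be realized from exact measurements of the state, without being told $\theta$ or $\lambda$.

- The signal equal to $(\dot x-v)/x$ where $x\ne0$, and to $0$ elsewhere, is admissible and generates the same trajectory as $\theta$.
- If $U=z_0\ne0$ is held during one extra initial interval, then $\lambda=(u_t-u_{xx})/u$ wherever $u\neq0$. By unique continuation [18], $u$ cannot vanish on an open space-time rectangle there. This determines the continuous function $\lambda$.

The constants $\tau_0$ and $M$ still depend on $\lambda$.

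The two theorems can also be read as a statement about the dwell time.

**Theorem 3 (Longest update interval).** Under Assumptions 1 and 2, let $\tau_m(\Delta)$ be the supremum of the $\tau$ for which some controller of class $m$ achieves (15). Then
$$
\lim_{\Delta\to\infty}\Delta^2\tau_m(\Delta)=\Big(\frac\kappa{c_m}\Big)^2,\qquad
\lim_{\Delta\to\infty}\frac{\tau_2(\Delta)}{\tau_1(\Delta)}=\Big(\frac{c_1}{c_2}\Big)^2 .
$$

*Proof.* Fix $\varepsilon$, and let $\tau_0$ be valid in Theorems 1 and 2 for both classes. These theorems give the required bounds among $\tau<\tau_0$. A controller of either class with $\tau\ge\tau_0$ is of class 2 with dwell time $\tau_0/2$. By Theorem 1, it fails for large $\Delta$. Now let $\varepsilon\to0$. ∎

## VI. Numerical Values

For $\omega\ge\pi$, write $w-W_m=(w-w(\pi))+(w(\pi)-W_m)$ in (2). The second term is supported within distance $\pi$ of $2\pi m\mathbb Z$. Expanding the resulting integrals in power series gives
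$$
c_m=\sqrt{\frac2{\pi^3}}\Big(1+\sum_{k\ge1}\int_{-1}^1\frac{1-\sqrt{|y|}}{(2mk+y)^2}\,dy\Big)
=\sqrt{\frac2{\pi^3}}\Big(1+2\sum_{j\ge1}\frac{\zeta(2j)}{(4j-1)(2m)^{2j}}\Big),
$$
where $\zeta$ is the Riemann zeta function. In particular, $c_2<c_1$. With Lemma 1, we obtain the following limits as $\tau\to0$. They do not depend on $n$, $q$ or $\lambda$.

| Updates | Dead time divided by $\sqrt\tau$ | Critical value of $\Delta\sqrt\tau$ |
|---|---|---|
| Periodic | $c_1\approx0.3294$ | $\kappa/c_1\in[4.76,\,5.36]$ |
| Event-triggered | $c_2\approx0.2717$ | $\kappa/c_2\in[5.78,\,6.49]$ |

## VII. Conclusion

For the cascade (1) and small dwell times, the constant ODE parameter of [1] can be replaced by an arbitrary measurable one up to an amplitude asymptotic to $\kappa/(c_2\sqrt\tau)$, and no further. Free event times raise this amplitude by about 21% over periodic updates. The exact value of $\kappa$, explicit bounds on $\tau_0$, and the thresholds under measurement noise or for general ODE structures remain open.

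## Appendix

### A. Proof of Lemma 4

*Step 1: cancelling the poles.* Let
$$
Z(s)=\prod_{k\le N^{9/8}}\big(1-e^{-(s+\nu_k/N^2)/m}\big),\qquad G=Z/P_N .
$$
For large $N$, the function $G$ is analytic and has no zeros in the rectangle $|\operatorname{Re}s|<1$, $|\operatorname{Im}s|<3\pi m/2$. Put $f(z)=\frac1{m(e^{z/m}-1)}-\frac1z$. Then $|f'(z)|\le C(1+|z|)^{-2}$ for $\operatorname{Re}z\ge-2$, $|\operatorname{Im}z|\le3\pi m/2$.

Hadamard's factorization gives $P'/P=\sum(p+\nu_k)^{-1}$. Since $\nu_k=\pi^2k^2+O(k)$, comparison of the sum with an integral gives, uniformly in the rectangle,
$$
\frac{G'}G(s)=\sum_{k\ge1}f(s+\nu_k/N^2)+O(N^{-\infty})=N\int_0^\infty f(s+\pi^2y^2)\,dy+O(1).
$$
Let $\chi_0$ be the primitive of the last integral with $\chi_0(0)=0$. Then
$$
G(s)=G(0)\exp\big(N\chi_0(s)+\beta_Ns+O(s^2)\big),
$$
where $\beta_N$ is real and bounded. For $\operatorname{Re}s\ge0$, termwise integration gives
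$$
\chi_0(s)=\phi_0(s)-\sqrt s,\qquad\phi_0(s)=\frac{\sqrt m}{2\sqrt\pi}\sum_{j\ge1}\frac{1-e^{-js/m}}{j^{3/2}} .
$$

*Step 2: shaping the modulus.* Fix $\omega_0\in(0,\pi)$ and $\eta>0$. Put $\ell_0(\omega)=w(\omega)-w(\min\{|\omega|,\omega_0\})$. On $[-\pi m,\pi m]$, the function $\operatorname{Re}\chi_0(i\omega)+\ell_0(\omega)$ is even and continuous. It is analytic near $0$ and vanishes at $0$. It therefore has the form $ay+y^2\gamma(y)$, where $y=1-\cos(\omega/m)$ and $\gamma$ is continuous.

Approximate $-\gamma$ from below by a polynomial in $y$. This yields a real polynomial $Q$, with $Q(1)=0$, such that $\chi(s)=\chi_0(s)+Q(e^{-s/m})$ satisfies
$$
-\ell_0(\omega)-\eta\omega^4\le\operatorname{Re}\chi(i\omega)\le-\ell_0(\omega)\qquad(|\omega|\le\pi m).\tag{A.1}
$$
In particular, $\chi(s)=-c's+O(s^3)$ for some real $c'$.

The function $\phi=\phi_0+Q(e^{-s/m})$ is bounded and analytic in the right half-plane, with period $2\pi im$. Applying the Poisson formula to $\operatorname{Re}(\phi-\sqrt s)$ and letting $s\downarrow0$ gives
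$$
c'=\frac2\pi\int_0^\infty\frac{w(\omega)-\operatorname{Re}\phi(i\omega)}{\omega^2}\,d\omega .
$$
By (A.1) and periodicity, $c'\ge c_m$, and $c'\to c_m$ as $\omega_0\to\pi$ and $\eta\to0$. Fix $\omega_0$ and $\eta$ so that $c'<c$. Put $D_N=c'N-\beta_N$.

*Step 3: the burst.* Define
$$
F_0(s)=\frac{Z(s)}{G(0)}\cdot\sum_{k\le LN}\frac{(NQ(e^{-s/m}))^k}{k!}\cdot\frac1{mN}\sum_{j\ge0}b\Big(\frac j{mN}\Big)e^{-js/m}.
$$
This is a real polynomial in $e^{-s/m}$ of degree $O(N^{9/8})$. The factor $Z$ makes it a burst.

For a large constant $L$, the second factor is $e^{NQ(e^{-s/m})}(1+O(e^{-N}))$ on $\Sigma$. By Poisson summation, the third factor is $\hat b(Ns)+O(N^{-\infty})$ on $\Sigma\cap\{|\operatorname{Im}s|\le\pi m\}$. On this set, therefore,
$$
\frac{F_0}{P_N}=e^{N\chi(s)+\beta_Ns+O(s^2)}\big(1+O(e^{-N})\big)\big(\hat b(Ns)+O(N^{-\infty})\big).\tag{A.2}
$$
Together with (A.1), (12) and the rapid decay of $\hat b$, this proves (14).

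It remains to estimate $F_0/P_N-e^{-D_Ns}\hat b(Ns)$ on $\mathcal L$.

- For $|s|\le N^{-1/2}$, it is $O\big((N|s|^3+|s|^2)|\hat b(Ns)|\big)+O(N^{-\infty})$ by (A.2). The integral of this bound is $O(N^{-3})$.
- For $|s|>N^{-1/2}$ and $|\operatorname{Im}s|\le\pi m$, both terms are $O(N^{-\infty})$.
- For $|\operatorname{Im}s|>\pi m$, periodicity and (14) give $|F_0|\le N^Ce^{Nw(\omega_0)}$. By (12) and the decay of $\hat b$, this part has $L^1$ norm $O(N^{-\infty})$.

Laplace inversion along $\mathcal L$ gives (13). ∎

### B. Proof of Lemma 5

Let $F(s)=e^{-Js}F_0(s)=\mathcal BH(s)$. The poles of $H$ are simple and lie in $\frac12\mathbb N\cap[J,K]$. Its residues are Fourier coefficients of $F(i\omega)$, so by (14) they are at most $N^CE_N$ in modulus.

*Step 1: merging the half-integer poles with the integer poles.* Put
$$
\Pi_0=\prod_{j=0}^K(z-j),\qquad\Pi_1=\prod_{j=J}^K(z-j)\big(z-j-\tfrac12\big).
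$$
Let $S$ be the polynomial part of $\Pi_0^2/\Pi_1$, and let $R_1=S\Pi_1/\Pi_0^2$. Then $R_1=1+O(z^{-2J-1})$ at infinity. Also, $H_1:=R_1H=\Phi/\Pi_0^2$ for a real polynomial $\Phi$.

For $|z|\ge2K$, the modulus of $\Pi_0^2/\Pi_1$ is comparable to $|z|^{2J}$, with constants depending only on $J$. Cauchy's formula on $|z|=3K$ gives $|S|\le C_JK^{2J}$ for $|z|\le2K$. Hence $|R_1|\le C_J$ on $|z|=2K$. Inside this circle, $|R_1|\le N^{C_J}$ at distance at least $1/4$ from $\{0,\dots,K\}$.

By Lemma 2 and the Laurent expansion of $R_1$, the function $\rho_1=\mathcal B(R_1-1)$ satisfies
$$
|\rho_1(s)|\le N^{C_J}\quad(s\in\Sigma,\ |s|\le\pi),\qquad|\rho_1(s)|\le C_JK(K|s|)^{2J}\quad(K|s|\le1).
$$
For $s\in\Sigma$ with $|s|\le\pi$, divide the integral in (7) by $e^{Nw(s)}$ and split it into three parts.

- Where $|s'|\ge N^{-7/8}$, the integrand is $O(N^{-\infty})$ by (14).
- Where $|s'|<N^{-7/8}$ and $|s-s'|\ge N^{-11/8}$, we have $N(w(s)-w(s'))\ge N^{1/16}/C$. The integrand is again $O(N^{-\infty})$.
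- On the rest, $K|s-s'|\le2N^{-1/8}$. The integrand is at most $C_JN^{C-J/4}$, with $C$ independent of $J$.

We can therefore fix $J$ so that
$$
|\mathcal BH_1(s)-F(s)|\le CN^{-2d-3}e^{Nw(s)}\qquad(s\in\Sigma,\ |s|\le\pi).\tag{B.1}
$$

*Step 2: splitting each double pole into an old and a new event time.* Put
$$
\Pi=\prod_{j=0}^K(z-t_j),\qquad\gamma_j=\frac{\Phi(t_j)}{\Pi'(t_j)^2},\qquad\epsilon_j=\frac{\gamma_j}{a_j},
$$
$$
\tilde\Pi=\Pi\Big(1-\sum_j\frac{\epsilon_j}{z-t_j}\Big),\qquad H_2=\frac\Phi{\Pi\tilde\Pi}.
$$
On the circles $|z-j|=1/4$, we have $|H_1|\le N^CE_N$ and $\Pi_0/\Pi=1+O(N^{-\infty})$. Cauchy's formula for $\Phi/\Pi^2$ gives $|\gamma_j|\le N^CE_N$. Thus $|\epsilon_j|\le N^Ce^{-3\delta N}$.

By Rouché's theorem, $\tilde\Pi$ has exactly one zero $t_j'$ within $e^{-2\delta N}$ of each $t_j$. These are all its zeros, and they are real by symmetry. The identity
$$
(t_j'-t_j)\Big(1-\sum_{i\ne j}\frac{\epsilon_i}{t_j'-t_i}\Big)=\epsilon_j
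$$
gives $|a_j(t_j'-t_j)|\le2|\gamma_j|$.

If $\epsilon_j\ne0$, then $\tilde\Pi(t_j)=-\epsilon_j\Pi'(t_j)\neq0$. The residue of $H_2$ at $t_j$ is then $-\gamma_j/\epsilon_j=-a_j$, which cancels the old jump exactly. If $\epsilon_j=0$, then $t_j'=t_j$ and $\Phi(t_j)=0$, so the pole there is at most simple. Consequently,
$$
\sum_j\frac{a_j}{z-t_j}+H_2(z)=\sum_j\frac{a_j'}{z-t_j'}
$$
for some real numbers $a_j'$.

At distance at least $1/4$ from $\{0,\dots,K\}$, the factor $\Pi_0^2/(\Pi\tilde\Pi)$ that takes $H_1$ to $H_2$ is $1+O(N^{-\infty})$. Integrating $H_2$ over $|z-j|=1/4$ gives $|a_j'-a_j|\le N^CE_N$. By Lemma 2, (B.1) also holds for $H_2$. The bounds on $a_j'-a_j$ and $a_j(t_j'-t_j)$ give, on all of $\Sigma$,
$$
|\mathcal BH_2(s)|+|F(s)|\le N^C(1+|s|)E_N.\tag{B.2}
$$

*Step 3: restoring the zeros.* The function $F$ vanishes at the points $-\nu_k/N^2$, $k\le d$, with multiplicity. By (B.1) and Cauchy's formula on $|s|=\Lambda_1N^{-2}$, the divided differences of $\mathcal BH_2$ at these points are $O(N^{-3})$.

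The matrix of the corresponding divided differences of $e^{-t_j's}$, $0\le j<d$, tends to the invertible matrix $((-j)^i/i!)_{0\le i,j<d}$. Changing $a_0',\dots,a_{d-1}'$ by $O(N^{-3})$ therefore turns $\mathcal BH_2$ into a burst $F_2$.

By (12), (B.1), (B.2) and $\omega_0<\pi$, the $L^1$ norm of $(F_2-F)/P_N$ on $\mathcal L$ is $O(N^{-3})$. Laplace inversion completes the proof. ∎
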